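# Local module identification with correlated noise: locality and a threshold in sparse random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the disturbances in a dynamic network are correlated, signal selection for a single module may end up requiring the whole network. We determine when this can be avoided in large sparse random networks with feedback, correlated neighbours and inaccessible nodes. Modules are stable, there are no algebraic loops, and external signals are used only at measured nodes. We ask for *uniform identifiability*: Lipschitz dependence of the module on the measured spectra, over all bounded dynamics that fit the graph. For all but countably many edge densities we prove a dichotomy that holds with probability arbitrarily close to one. Either a number of nearby sensors that is independent of the network size suffices, or no set of sensors does. Below a critical density, the first alternative covers asymptotically all modules whose end nodes are accessible and have uncorrelated disturbances. Above it, a positive fraction of these modules falls under the second. In the simplest case this fraction jumps from 0 to about 0.604 at mean degree 2.455, while the existing conditions for the direct method already fail for a positive fraction above 1.582. The proof uses a necessary and sufficient graph condition and a nested prediction error algorithm.

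## I. INTRODUCTION

The attraction of identifying one module of a dynamic network is that the effort should not depend on the size of the network. With uncorrelated disturbances this is the case, since it is enough to measure the output of the module and its in-neighbours [2], [3].

Van den Hof, Ramaswamy, Dankers and Bottegal [1] set out to keep this advantage when disturbances are correlated. Their procedure, extended in [4], removes confounding variables by adding predicted outputs and blocking inputs. Each added signal can bring new confounding variables, so the setup may grow without bound. This leaves open whether the growth is caused by the method or by the problem, and whether distant sensors are ever of use in a typical large network.

We answer these questions for sparse random networks, under the worst-case requirement of uniform identifiability (Definition 1). There are networks of bounded degree in which every sensor is indispensable (Example 2). Our main result, Theorem 2, shows that they are exceptional. For all but countably many densities, the probability that a module needs distant sensors tends to zero with the distance, uniformly for large networks. The theorem also gives the limiting probability that no sensor set suffices, and the density at which it becomes positive.

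Sections II and III contain the setup and earlier work. Sections IV and V introduce a graph condition and the matching algorithm, and Section VI defines the random networks. The results are in Section VII, followed by examples and conclusions. The longer proofs are in the appendices.

## II. NETWORK AND IDENTIFICATION SETUP

We consider scalar nodes $\mathcal L=\{1,\dots,L\}$ and the network

$$w=G(q)w+r+v. \tag{1}$$

A known graph lists the permitted modules $l\to k$ and correlations $k\leftrightarrow l$, where $k\neq l$. The model set $\mathcal M$ consists of the real rational pairs $(G,\Phi_v)$ such that:

- $G_{kl}=0$ unless $l\to k$, and both $G$ and $T=(I-G)^{-1}$ are proper and stable;
- $G(\infty)$ is strictly lower triangular, which includes all strictly proper networks;
- the noise spectrum $\Phi_v$ is bounded and positive definite on the unit circle, and its off-diagonal entry $(k,l)$ is zero unless $k\leftrightarrow l$.

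The target module is $G_{ji}$. The nodes in $\mathcal W$ are measured. Known, mutually independent white signals $r_k$ of unit variance, independent of $v$, act on the nodes in $\mathcal R\subseteq\mathcal W$. Any other external signal is counted as part of $v$. The second-order properties of the measurements are determined by the *data*

$$T_{\mathcal W\mathcal R}\qquad\text{and}\qquad \Phi=(T\Phi_vT^*)_{\mathcal W\mathcal W}.$$

For $S\subseteq\mathcal L$, let $T^S$ be $(I-G_{SS})^{-1}$, padded with zeros to size $L\times L$. The set $\mathcal M_\kappa\subset\mathcal M$, $\kappa\ge1$, contains the models for which every $T^S$ is stable and

$$\|G\|_\infty\le\kappa,\qquad \|T^S\|_\infty\le\kappa,\qquad \kappa^{-1}I\preceq\Phi_v\preceq\kappa I .$$

Here $\|\cdot\|_\infty$ is the peak spectral norm, and $\|X\|_2^2=\frac1{2\pi}\int\operatorname{tr}XX^*\,d\omega$.

**Definition 1.** The module $G_{ji}$ is *uniformly identifiable* from $\mathcal W$ if for every $\kappa$ there is a $C$ such that any two models in $\mathcal M_\kappa$ satisfy

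$$\|G_{ji}-G_{ji}'\|_2\le C\big(\|\Phi-\Phi'\|_2+\|T_{\mathcal W\mathcal R}-T'_{\mathcal W\mathcal R}\|_2\big). \tag{2}$$

The definition refers to no particular method. Corollary 1 translates it into a bound on the variance.

## III. AVAILABLE RESULTS

- Sufficient conditions for the direct method with correlated noise are given in [1], [4], and for Wiener filter methods in [5]. Identifiability under partial excitation and measurement is analysed in [6]. These works concern one fixed network.
- For static acyclic models, identification by alternating between confounded components and ancestors is due to Tian and Pearl [7], and the obstruction to it was described by Shpitser and Pearl [8]. Drton, Foygel and Sullivant [9] showed that the same obstruction governs global identifiability of fully observed linear models; see also [10]. Theorem 1 adapts these ideas to one module of a dynamic network.
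- Node sets that are connected in each of two independent undirected random graphs appear discontinuously, at mean degree $2.455\ldots$ [11]–[13]. Our obstruction is a rooted set of a similar kind, in which one graph is directed and the two graphs share edges.

## IV. CONCEPTS AND NOTATION

**Definition 2.** Two nodes are joined by a *link* if they have a correlation edge, or if one of them is unmeasured and has a module to the other. Links are undirected. The *hull* $\mathcal U$ is the largest set of nodes such that:

1. it contains $j$ and no other node of $\mathcal R$;
2. it is connected by links between its own nodes;
3. each of its nodes has a directed path to $j$ within the set.

Sets with these properties are closed under union, so the hull exists.

**Property 1.**

- (a) $j\in\mathcal W$ and $i\notin\mathcal U$;
- (b) the target is the only module from $i$ into $\mathcal U$;
- (c) $j\in\mathcal R$, or there is no module from $j$ into $\mathcal U$.

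An unmeasured $i$ belongs to $\mathcal U$, so (a) implies $i\in\mathcal W$. Conditions (b) and (c) are modelled on conditions 2c and 2d in Property 1 of [1], with the hull in place of the blocking nodes. Adding sensors or excitations, or removing edges other than the target, preserves Property 1.

## V. ALGORITHM FOR NESTED PREDICTION

Write $S_m=S\cap\mathcal W$ and $\mathcal R'=\mathcal R\setminus\{j\}$. The algorithm maintains a set $S$ and a matrix $E$ with rows $S_m$ and columns $\mathcal W$. The signal $Ew_{\mathcal W}$ is what $w_{S_m}$ would be if all measured nodes outside $S$ were held at zero.

**Algorithm 1**

1. Set $S=\mathcal L\setminus\mathcal R'$ and $E=[\,I\;\; -T_{S_m\mathcal R'}(T_{\mathcal R'\mathcal R'})^{-1}]$.
2. *Link step.* Let $N$ be the link component of $j$ in $S$. For each $k\in N_m$, minimize the prediction error power $\int x\Phi x^*d\omega$ over causal row filters $x\in H_2$, subject to
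$$x=x_{S_m}E,\qquad x_k(\infty)=1,\qquad x_l(\infty)=0\ \ (l\in S_m,\ l>k). \tag{3}$$
Stack the minimizers in $X$, and let $X_N$ consist of its columns $N_m$. Replace $S$ by $N$ and $E$ by $X_N^{-1}X$.
3. *Path step.* Remove from $S$ the nodes without a path to $j$ within $S$, and delete their rows from $E$.
4. Repeat steps 2 and 3 until $S$ no longer changes.
5. Return $-E_{ji}/(ET_{\mathcal Wj})_j$ if $j\in\mathcal R$, and $-E_{ji}$ otherwise.

Neither step removes a node of $\mathcal U$, and the final set has the three properties of Definition 2. The algorithm therefore stops at $S=\mathcal U$.

## VI. RANDOM NETWORK SETUP

Fix $a,b>0$, $c\ge0$ and probabilities $p>0$, $\eta$, $\rho$ with sum one. For a density $\lambda>0$, make the following choices independently.

- Each node is *passive* (accessible, no external signal), *inaccessible* or *excited* (accessible, with an external signal), with probabilities $p$, $\eta$ and $\rho$.
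- Each ordered pair receives a module with probability $\lambda a/L$.
- Each ordered pair receives a *confounded* module, meaning a module together with a correlation edge, with probability $\lambda c/L$.
- Each unordered pair receives a correlation edge with probability $\lambda b/L$.

Finally, two accessible nodes $i,j$ are chosen uniformly and the target $i\to j$ is added. Let $\mathcal W_d$ be the set of accessible nodes within $d$ edges of $j$, counting edges of any kind and direction. Let $\mathcal W_\infty$ contain all accessible nodes. In each case $\mathcal R$ consists of the excited nodes that are measured.

Call a module *tight* if it is confounded or starts at an inaccessible node, and *plain* otherwise. For $\mathcal W_\infty$, the links are the tight modules and the correlation edges.

As $L\to\infty$, the neighbourhood of a node converges to a Galton–Watson tree. Each node $k$ of this tree has independent Poisson numbers of *out-children* ($k\to l$) and *in-children* ($l\to k$). The means are $\lambda a$ for ordinary and $\lambda c$ for confounded modules. The node also has a Poisson($\lambda b$) number of *noise children*, joined to it by a correlation edge only. The frequency of each finite neighbourhood in the graph converges in probability to its probability in the tree [16]. In the tree rooted at $j$, node $i$ is one extra plain in-child.

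We define four properties of a node of the tree. All hold at level $0$. At level $n\ge1$, with only unexcited children counted:

- $\mathsf{Out}_n$: it has a plain out-child with $\mathsf{Both}_{n-1}$, or a tight out-child with $\mathsf{Out}_{n-1}$;
- $\mathsf{Link}_n$: it has a noise child or tight out-child with $\mathsf{Both}_{n-1}$, or a tight in-child with $\mathsf{Link}_{n-1}$;
- $\mathsf{Both}_n$: it has $\mathsf{Out}_n$ and $\mathsf{Link}_n$;
- $\mathsf{In}_n$: it has a tight in-child with $\mathsf{In}_{n-1}$, or a plain in-child with $\mathsf{In}_{n-1}$ and $\mathsf{Link}_{n-1}$.

For $d\ge2$, let $F_d$ be the event that $j$ has $\mathsf{Link}_d$ and $\mathsf{In}_d$, and that at least one of the following holds:

1. $i$ is passive and has $\mathsf{Link}_{d-1}$;
2. $i$ has an unexcited out-child with $\mathsf{Both}_{d-2}$;
3. $j$ is passive and has $\mathsf{Out}_d$.

These events decrease with the level, and we omit the index for their limits. The limits obey the same rules, because every node has finitely many children. Put

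$$s(\lambda)=P(\text{a node is unexcited and has }\mathsf{Both}),\qquad \pi(\lambda)=P(F),$$

and $\lambda_c=\inf\{\lambda: s(\lambda)>0\}$. Both functions are nondecreasing, since extra children only help.

To compute $s$, set $(p_1,a_1,c_1)=(p,a,c)$ and $(p_2,a_2,c_2)=(\eta,0,a+c)$. Poisson thinning shows that $s$ is the limit of the iteration

$$u\leftarrow\sum_h p_h(1-X_h),\qquad t\leftarrow\sum_h p_hc_h(1-Y_h),\qquad s\leftarrow\sum_h p_h\big(1-X_h-Y_h+X_hY_he^{\lambda c_hs}\big),$$

where $X_h=e^{-\lambda(a_hs+c_hu)}$ and $Y_h=e^{-\lambda(bs+c_hs+t)}$. The iteration starts from $s=u=p+\eta$ and $t=\sum_hp_hc_h$.

## VII. MAIN RESULTS

The first result holds for an arbitrary graph.

**Theorem 1.** In the setup of Section II, $G_{ji}$ is uniformly identifiable from $\mathcal W$ if and only if Property 1 holds. Moreover:

1. If Property 1 holds, Algorithm 1 returns $G_{ji}$ for every model in $\mathcal M$. In (2) one can take $C=C_\kappa^{|\mathcal W|}$, where $C_\kappa$ depends only on $\kappa$.
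2. If Property 1 fails and no unmeasured node lies on a loop, there are two strictly proper models with the same data and different target modules.

**Proof:** Appendices I and II. $\square$

**Corollary 1.** Let $r$ and $v$ be Gaussian. Consider a smooth parametrized model set in $\mathcal M_\kappa$, with nonsingular information matrix, in which $G_{ji}$ has $n$ parameters. Under Property 1, the asymptotic Cramér–Rao bound for the data length times $\mathbb E\|\hat G_{ji}-G_{ji}\|_2^2$ is at most $4\kappa^6C^2n$, whatever the number of other parameters. If Property 1 fails, then for some $\kappa$ this bound is arbitrarily large or infinite for suitable one-parameter model sets.

**Proof:** By Whittle's formula [18], the information per sample in a given parameter direction is

$$\frac1{2\pi}\int\Big[\tfrac12\operatorname{tr}(\Phi^{-1}\dot\Phi)^2+\operatorname{tr}\big(\dot T_{\mathcal W\mathcal R}^*\Phi^{-1}\dot T_{\mathcal W\mathcal R}\big)\Big]d\omega .$$

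Since $\Phi\preceq\kappa^3I$, inequality (2) gives $\mathcal J\preceq4\kappa^6C^2\mathcal I$. Here $\mathcal I$ is the information matrix and $\mathcal J$ is the Gram matrix of the derivatives of $G_{ji}$. The bound equals $\operatorname{tr}\mathcal J\mathcal I^{-1}$, and $\mathcal J$ has rank at most $n$. The converse follows from (5) in Appendix II, as $\Phi$ is also bounded below on $\mathcal M_\kappa$. $\square$

We now state the main result.

**Theorem 2.** For the random networks of Section VI, $0<\lambda_c<\infty$. The function $\pi$ is zero on $(0,\lambda_c)$ and positive on $(\lambda_c,\infty)$. Let $\lambda$ be a continuity point of $\pi$; this includes every $\lambda<\lambda_c$ and all but countably many other values. Then:

1. The probability that $G_{ji}$ is not uniformly identifiable from $\mathcal W_\infty$ tends to $\pi(\lambda)$ as $L\to\infty$.
2. For every $\varepsilon>0$ there are $d$ and $n$, independent of $L$, such that for all large $L$ one of the following holds with probability at least $1-\varepsilon$:
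   - $G_{ji}$ is not uniformly identifiable from any set of accessible nodes;
   - $|\mathcal W_d|\le n$, Algorithm 1 recovers $G_{ji}$ from $\mathcal W_d$, and (2) holds with $C=C_\kappa^{\,n}$.

**Proof:** Appendix III. $\square$

If all nodes are accessible, Theorem 1 turns the first alternative into exact non-identifiability. No estimator is then consistent for all dynamics on the graph.

**Remark 1.** The negative statements concern the worst case over the dynamics, and the value of $\kappa$ that they need depends on the graph. They do not exclude identification for generic dynamics, or with a small bias. We also do not claim that Algorithm 1 attains the Cramér–Rao bound.

## VIII. EXAMPLES

We first describe what the conditions of [1], [4] require when there are no external signals. Let $\mathcal D$ be the predictor inputs, $\mathcal Y$ the predicted outputs and $\mathcal Q=\mathcal D\cap\mathcal Y$. The excitation condition in [1, Theorem 1] asks for a nonsingular spectrum of $|\mathcal D|+|\mathcal Y|$ signals. These are generated by $|\mathcal D\setminus\mathcal Q|+|\mathcal Y|$ signals, so $\mathcal Q$ must be empty.

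The measured nodes then split into a set $\mathcal A\ni i$ and a set $\mathcal B\cup\{j\}$, with no confounding between the two. Extend each set by the nodes that reach it along an unmeasured path. The extended sets must be disjoint and have no correlation edge between them. We call such a choice a *separating setup*.

No separating setup exists if $i$ and $j$ are joined by a chain of correlation edges whose nodes all have a path to $j$. Indeed, every node of the chain lies in one of the extended sets, and its two ends lie in different ones.

**Example 1.** Take modules $1\to2$, $2\to1$, $3\to4$, $4\to2$ and correlations $1\leftrightarrow3\leftrightarrow2$, with target $G_{21}$ and $\mathcal R=\emptyset$. The chain $1,3,2$ rules out a separating setup. With all nodes measured, Algorithm 1 removes nodes $4$, $3$ and $1$ in that order. So $\mathcal U=\{2\}$ and the target is uniformly identifiable.

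**Example 2.** Take modules $k\to k+1$ and correlations $k\leftrightarrow k+2$, with target $G_{L,L-1}$ and $\mathcal R=\emptyset$. With all nodes measured, links preserve parity and $\mathcal U=\{L\}$. If any node $m<L$ is unmeasured, it is linked to $m+1$, and $\mathcal U\supseteq\{m,\dots,L\}$. All $L$ sensors are therefore needed, so bounded degree alone does not give locality.

**Example 3.** Let $a=b=p=1$ and $c=0$. Then $s$ is the largest solution of $s=(1-e^{-\lambda s})^2$, and

$$\lambda_c=\min_{t>0}\frac{t}{(1-e^{-t})^2}\approx2.455 .$$

The properties $\mathsf{Out}$, $\mathsf{Link}$ and $\mathsf{In}$ of a node are independent. The first two have probability $\alpha=1-e^{-\lambda s}$. The probability of $\mathsf{In}$ is the largest solution of $y=1-e^{-\lambda\alpha y}$, which is again $\alpha$. Conditioning on whether $i$ has $\mathsf{Link}$ gives

$$\pi(\lambda)=(1-e^{-\lambda s})(1-e^{-2\lambda s})^2 .$$

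The function minimized above increases strictly beyond its minimum. Hence the only discontinuity of $\pi$ is at $\lambda_c$, where it jumps from $0$ to about $0.604$.

Separating setups fail earlier. Let $\lambda>e/(e-1)\approx1.582$, so that the positive solution of $y=1-e^{-\lambda y}$ has $\lambda y>1$. Remove $i$ and $j$. With probability tending to one, the remaining module graph has a strong component of linear size that is reached from $(y+o(1))L$ nodes [17]. The correlation graph on these nodes has mean degree $\lambda y>1$, and so has a component of linear size. With probability bounded away from zero, both $i$ and $j$ are correlated with that component and $j$ receives a module from the strong component. This produces a chain that rules out every separating setup.

Thus, for $1.582<\lambda<2.455$, almost all modules can be identified locally, although a positive fraction has no separating setup of any size.

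## IX. CONCLUSIONS

In the sparse random networks considered here, and outside a countable set of densities, uniform identifiability of a module is decided near the module. When it holds, nested prediction on a bounded neighbourhood recovers the module, with a variance bound that does not grow with the network. Above a critical density, correlation and feedback make it fail for a positive fraction of the modules, whichever accessible nodes are measured. Excitation of unmeasured nodes and random networks with many short cycles are not covered.

## APPENDIX I. PROOF FOR THEOREM 1: SUFFICIENCY

Call $S$ *closed* if it contains every unmeasured in-neighbour of its nodes. The initial set of Algorithm 1 is closed, and both steps preserve this. For closed $S$, let $E_S$ consist of the rows $S_m$ of $T^S(I-G)$. Its columns $S_m$ form an identity matrix and its unmeasured columns vanish. We pad filters on $\mathcal W$ with zeros when needed.

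**Lemma 1.** Throughout Algorithm 1, $E=E_S$.

**Proof:** Initially, $E_ST$ vanishes in the columns $\mathcal R'$, which gives step 1. The inverse exists because $T_{\mathcal R'\mathcal R'}(\infty)$ is unit triangular. In a path step, no module leads from a removed node to a retained one, so the retained rows of $T^S$ do not change.

Consider a link step. For $x\in H_2$ supported on $\mathcal W$, put $y=xT$. If $x=x_{S_m}E_S$, then $y=xT^S$ is supported on $S$. Conversely, if $y$ is supported on $S$, then $x_S=y_S(I-G_{SS})$, so $y=xT^S$ and $x=x_{S_m}E_S$. As $I-G_{SS}(\infty)$ is unit lower triangular, the normalization in (3) is equivalent to $y_k(\infty)=1$ and $y_l(\infty)=0$ for $l\in S$, $l>k$.

The feasible set is thus a closed affine subset of $H_2$. It contains row $k$ of $E_S$ multiplied by a polynomial in $q^{-1}$, with constant term one, that cancels its poles. Hence there is a unique minimizer.

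Split a feasible $y$ as $y'+y''$, with supports $N$ and $S\setminus N$. Put $x'=y'(I-G)$ and $x''=y''(I-G)$. An unmeasured node $z\notin N$ has no module into $N$, so $x'_z=0$. An unmeasured node $z\in N$ has no module into $S\setminus N$, so $x''_z=0$, and again $x'_z=0$. Therefore $x'$ is feasible. No correlation edge joins $N$ to $S\setminus N$, so

$$x\Phi x^*=y'\Phi_vy'^*+y''\Phi_vy''^* .$$

The minimizer must have $y''=0$, which means $X=X_NE_N$. Finally, $X_N(\infty)$ is unit triangular, so $X_N$ has a meromorphic inverse. $\square$

Under Property 1(a) and (b), $(E_{\mathcal U})_{ji}=-T^{\mathcal U}_{jj}G_{ji}$. If $j$ has no module into $\mathcal U$, then $T^{\mathcal U}_{jj}=1$. If $j\in\mathcal R$, then $T^{\mathcal U}_{jj}=(E_{\mathcal U}T_{\mathcal Wj})_j$, which equals one at infinity. Step 5 therefore returns $G_{ji}$.

It remains to prove (2). On $\mathcal M_\kappa$, each $E_S$ is stable and bounded in terms of $\kappa$. The spectrum $\Sigma_S=E_S\Phi E_S^*$ is a principal submatrix of $T^S\Phi_vT^{S*}$. Its eigenvalues lie between $\sigma_-=\kappa^{-1}(1+\kappa)^{-2}$ and $\sigma_+=\kappa^3$.

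In a link step we can thus write $x=\psi E_S$, with $\psi\in H_2$ constrained only at infinity. Use the inner product weighted by $\Sigma_S$. The minimizer $\psi_k$ is orthogonal to $q^{-n}\psi_l$ for $n\ge1$, and to $\psi_l$ for $l<k$. For the stacked minimizers $\Psi$ this gives

$$\Psi\Sigma_S\Psi^*=X_N\Sigma_NX_N^*=\Lambda,$$

with $\Lambda$ constant and diagonal, and with diagonal entries in $[\sigma_-,\sigma_+]$. Hence $\|\Psi\|_\infty$ and $\|X_N^{-1}\|_\infty$ are at most $(\sigma_+/\sigma_-)^{1/2}$.

For a second model, $\delta=\psi_k-\psi_k'$ is an admissible variation in both minimizations. So

$$\int\delta\Sigma_S'\delta^*d\omega=\int\psi_k(\Sigma_S'-\Sigma_S)\delta^*d\omega .$$

The Cauchy–Schwarz inequality and summation over $k$ give

$$\|\Psi-\Psi'\|_2\le\sigma_-^{-1}\|\Psi\|_\infty\|\Sigma_S-\Sigma_S'\|_2 .$$

All other operations are products of bounded matrices, or inversions with bounded inverses. In steps 1 and 5, the inverses $(T_{\mathcal R'\mathcal R'})^{-1}$ and $1/T^{\mathcal U}_{jj}$ are Schur complements of principal submatrices of $I-G$, and so are bounded in terms of $\kappa$. Each step is therefore Lipschitz in $\|\cdot\|_2$, with a constant that depends only on $\kappa$. Path steps only delete rows, and a link step that removes no measured node leaves $E$ unchanged. Fewer than $|\mathcal W|$ link steps count, which gives $C=C_\kappa^{|\mathcal W|}$. $\square$

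## APPENDIX II. PROOF FOR THEOREM 1: NECESSITY

If $i$ or $j$ is unmeasured, let $G_{ji}=\theta q^{-1}$, $|\theta|\le1$, be the only nonzero module. Take independent white disturbances, with variance $2-\theta^2$ at $j$ and one elsewhere. The data do not depend on $\theta$. From now on $i,j\in\mathcal W$, so failure of Property 1 implies $\mathcal U\ne\{j\}$.

The next lemma extends the Laplacian construction of [9, Section 4] to unmeasured nodes.

**Lemma 2.** There are real matrices $\Gamma$ and $\Omega\succ0$ on $\mathcal U$, which respect the module graph and the correlation graph respectively, such that:

1. column $j$ of $\Gamma$ is zero, and $\Gamma_{ji}=1$ if $i\in\mathcal U$;
2. every principal submatrix of $I-\Gamma$ is nonsingular;
3. row $j$ of $T_0=(I-\Gamma)^{-1}$ consists of ones;
4. $(T_0\Omega T_0^{\top})_{kj}=0$ for every measured $k\ne j$.

If no unmeasured node lies on a loop, $\Gamma$ is acyclic.

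**Proof:** For measured $l\ne j$, let column $l$ of $\Gamma$ be the unit vector of the next node on a shortest path to $j$ in $\mathcal U$, and put $\mu_l=0$. For unmeasured $z$, give each module $z\to k$ within $\mathcal U$ a real flow $f_{kz}$. Put $\mu_z=\sum_kf_{kz}$ and $\Gamma_{kz}=f_{kz}/\mu_z$. Column $j$ is zero and $\mu_j$ is free.

Let $\nu=(I-\Gamma)\mu$, and consider the components of $\mathcal U$ under correlation edges alone. The sum of $\nu$ over a component is the net flow out of it, plus $\mu_j$ if it contains $j$. As $\mathcal U$ is connected by links, the modules that carry flow connect these components. Flows may have either sign, so we can route one unit from every other component to that of $j$. For large $\mu_j$, all the sums are then positive.

These inequalities are strict, so $f$ can be perturbed to make every $\mu_z$ and every principal minor of $I-\Gamma$ nonzero. None of these rational functions of $f$ vanishes identically. Indeed, for positive $f$ the matrix $\Gamma$ describes a Markov chain that is certain to reach $j$ and stop, so its spectral radius is below one.

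Let $\Delta$ be the Laplacian of the correlation graph on $\mathcal U$. The form $\operatorname{diag}(\nu)$ is positive definite on $\ker\Delta$, which consists of the vectors that are constant on components. Hence $\Omega=\operatorname{diag}(\nu)+t\Delta\succ0$ for large $t$, and $\Omega\mathbf 1=\nu$. The column sums of $\Gamma$ give $T_0^\top e_j=\mathbf 1$. Therefore $T_0\Omega T_0^\top e_j=T_0\nu=\mu$, which proves part 4.

Finally, a loop of $\Gamma$ cannot consist of measured nodes only, because their modules decrease the distance to $j$. $\square$

**Lemma 3.** Let $Z\subset\mathbb C\setminus\{0,1\}$ be finite and closed under conjugation, and let $\iota=\sqrt{-1}$. There is a real polynomial $g$ with $g(0)=0$ and $g(\pm\iota)=1$ that takes no value in $Z$ on the closed unit disc.

**Proof:** Map the segment $[0,\iota]$ to a curve from $0$ to $1$ that avoids $Z$, and extend the map to $[-\iota,\iota]$ by conjugation. Approximate it uniformly by a real polynomial $h$. On a sufficiently thin ellipse with this segment as its major axis, the values of $h$ stay close to the two curves.

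The Riemann map $\phi$ from the disc onto the ellipse, with $\phi(0)=0$ and $\phi'(0)>0$, is continuous on the closed disc. By symmetry it has real coefficients and $\phi(\iota)=\iota$. Approximate $h\circ\phi$ uniformly by a real polynomial, and correct its values at $0$ and $\pm\iota$ with a small real quadratic. All errors can be made small compared with the distance from the curves to $Z$. $\square$

Let $Z$ consist of the reciprocals of the nonzero eigenvalues of all principal submatrices of $\Gamma$. Define a base network on $\mathcal U$ by $G^\circ=g(q^{-1})\Gamma$ and $\Phi_v=\Omega$. All its subnetworks are stable. If $\Gamma$ is acyclic, use instead $G^\circ=D\Gamma D^{-1}$ and $\Phi_v=D\Omega D^*$, where $D=\operatorname{diag}(q^{-t_k})$ and the integers $t_k$ increase strictly along the edges of $\Gamma$. The nodes outside $\mathcal U$ are isolated and have independent white disturbances.

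Denote the noise-driven signals and the transfer matrix of the base network by $w^\circ$ and $T^\circ$. Let $\chi$ be the cross-spectrum of $w^\circ_j$ with $w^\circ_{\mathcal W\setminus\{j\}}$. By Lemma 2,

$$\chi=0\quad\text{and}\quad|T^\circ_{jk}|=1\ \ (k\in\mathcal U)\qquad\text{at }\omega=\pm\pi/2. \tag{4}$$

In the acyclic case, (4) holds at all frequencies.

Let $\beta=((1-q^{-2})/2)^n$, so that $|\beta|=|\sin\omega|^n$, and let $|\theta|\le1$. Multiply $v_j$ and row $j$ of $G^\circ$ by $\theta\beta$, and add an independent noise $\xi$ to $v_j$. Let $\varphi$ be the spectrum of $w_j^\circ$ and $\sigma=1+\max\varphi$. Property 1 can fail in three ways.

*Case 1: $i\in\mathcal U$.* Take $\Phi_\xi=\sigma-\theta^2|\beta|^2\varphi$. Then $w_j=\theta\beta w_j^\circ+\xi$ has spectrum $\sigma$, the other signals are unchanged, and $G_{ji}=\theta\beta G^\circ_{ji}$.

*Case 2: $i\notin\mathcal U$ and $i\to k\in\mathcal U\setminus\{j\}$.* Use the same $\xi$, and put $G_{ki}=q^{-1}$ and $G_{ji}=-\theta\beta T^\circ_{jk}q^{-1}$. The two effects of $w_i$ on $w_j$ cancel, so again $w_j=\theta\beta w_j^\circ+\xi$. The other signals do not depend on $\theta$.

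*Case 3: $i\notin\mathcal U$, $j\notin\mathcal R$ and $j\to k\in\mathcal U$.* Put $G_{kj}=\epsilon q^{-1}$, where $\epsilon>0$ and $\epsilon\|(T^\circ)^S\|_\infty\le\frac12$ for all $S$. Define

$$V=1-\theta\beta T^\circ_{jk}\epsilon q^{-1},\qquad G_{ji}=Vq^{-1},\qquad \Phi_\xi=4\sigma|V|^2-\theta^2|\beta|^2\varphi .$$

Then $w_j=q^{-1}w_i+V^{-1}(\theta\beta w^\circ_j+\xi)$. The last term has spectrum $4\sigma$, and cross-spectrum $\theta\beta\chi/V$ with $w^\circ_{\mathcal W\setminus\{j\}}$. For $l\in\mathcal U\setminus\{j\}$ we have $w_l=w_l^\circ+T^\circ_{lk}\epsilon q^{-1}w_j$.

In every case $\Phi_\xi\ge1$, and the models are strictly proper and lie in one $\mathcal M_\kappa$, with $\kappa$ independent of $n$ and $\theta$. The matrix $T_{\mathcal W\mathcal R}$ does not depend on $\theta$. For a constant $C_0$ and a function $\zeta$, both independent of $n$ and $\theta$,

$$\|\partial_\theta\Phi\|_2\le C_0\|\beta\chi\|_2,\qquad \partial_\theta G_{ji}=\beta\zeta. \tag{5}$$

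The function $\zeta$ is continuous and nonzero at $\omega=\pm\pi/2$. As $n\to\infty$, the weight $|\beta|^2$ concentrates at these frequencies, so $\|\beta\chi\|_2/\|\beta\zeta\|_2\to0$ by (4). This contradicts (2) for every $C$. In the acyclic case $\chi\equiv0$, and the data do not depend on $\theta$ at all. $\square$

## APPENDIX III. PROOF FOR THEOREM 2

By Theorem 1 it suffices to study Property 1. We write $\mathrm{Fail}_d$ for its failure with sensors $\mathcal W_d$, so that $\mathrm{Fail}_\infty\subseteq\mathrm{Fail}_d$. "With high probability" means with probability tending to one as $L\to\infty$. Paths in the tree run through unexcited nodes, except possibly for the root.

### A. The limit tree

Call a node an *anchor* if it has a noise child or tight out-child with $\mathsf{Both}$.

**Lemma 4.** If $s>0$, the following hold almost surely.

1. A node with $\mathsf{Out}$ has a finite tight path to a node that has a plain out-child with $\mathsf{Both}$.
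2. A node with $\mathsf{Link}$ is reached by a finite tight path from an anchor below it.

Paths of length zero are allowed. If $s=0$, then $\pi=0$. Moreover, $0<\lambda_c<\infty$.

**Proof:** If the rule for $\mathsf{Out}$ does not terminate, the tree of tight out-descendants is infinite. It then contains infinitely many passive nodes almost surely. Each of them independently has a plain out-child with $\mathsf{Both}$, with probability $1-e^{-\lambda as}>0$. This proves part 1. Part 2 follows in the same way, from the tight in-descendants and their noise children.

The tight out-descendants and the tight in-descendants form branching processes with the same mean, $\lambda(cp+(a+c)\eta)$. An infinite tight out-path implies $\mathsf{Both}$. If $s=0$, this mean is therefore at most one, and the tight in-trees are finite. There are no anchors either, so $\mathsf{Link}$ has probability zero and $\pi=0$.

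For small $\lambda$ the whole tree is finite, and $s=0$. Let $s_n$ be the level-$n$ version of $s$. It satisfies

$$s_{n+1}\ge p(1-e^{-\lambda as_n})(1-e^{-\lambda bs_n}),$$

so $s_n\ge p/2$ for all $n$ when $\lambda$ is large. $\square$

### B. Nearby sensors

**Lemma 5.** Let the ball of radius $d$ around a node $o$ be a tree, with its accessible nodes measured. Let $S$ contain no excited node of the ball, except possibly $o$. Suppose that every node of $S$ in the ball is joined to $o$ or to depth $d$, both by a directed path from that node within $S$ and by a chain of links within $S$. Then, for $k\in S$ at depth $d-n$:

1. a directed path in $S$ from $k$ down to depth $d$ implies $\mathsf{Out}_n$;
2. a chain of links in $S$ from $k$ down to depth $d$ implies $\mathsf{Link}_n$.

**Proof:** Use induction on $n$, and let $l$ be the child of $k$ on the given path or chain. A simple path or chain from $l$ that does not start towards $k$ has to descend to depth $d$.

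In part 1, $l$ has $\mathsf{Out}_{n-1}$. If $k\to l$ is plain, it is not a link, so the chain from $l$ descends and $l$ also has $\mathsf{Link}_{n-1}$.

In part 2, $l$ has $\mathsf{Link}_{n-1}$. Unless $l$ is a tight in-child, there is no module $l\to k$. The directed path from $l$ then descends, and $l$ also has $\mathsf{Out}_{n-1}$. $\square$

Apply this to $o=j$ and the hull $\mathcal U$ for $\mathcal W_d$, assuming that the ball is a tree. Suppose first that $\mathcal U$ lies at depths below $d$. Then it is a subtree whose edges are all links and are all modules directed towards $j$. Since the target is plain, $\mathcal U$ contains neither $i$ nor a child of $i$ nor an out-child of $j$. So Property 1 holds.

On $\mathrm{Fail}_d$ the hull therefore reaches depth $d$. It contains a chain of links from $j$ down to depth $d$, which gives $\mathsf{Link}_d$. It also contains a directed path from depth $d$ up to $j$. The chain of links from each plain in-child on this path must descend, so $j$ has $\mathsf{In}_d$. The ways in which Property 1 can fail now give the three alternatives in $F_d$:

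- If $i\in\mathcal U$, its chain of links descends.
- If $i\notin\mathcal U$ has an out-child in $\mathcal U$, both the path and the chain from that child descend.
- If a passive $j$ has an out-child in $\mathcal U$, the directed path from that child descends.

Local convergence yields

$$\limsup_{L\to\infty}P(\mathrm{Fail}_d)\le P(F_d),\qquad\text{and}\qquad P(F_d)\downarrow\pi(\lambda)\ \text{ as }d\to\infty. \tag{6}$$

### C. A large obstruction

From here on, links refer to $\mathcal W_\infty$. We have to show that the infinite structures of the tree close up into one finite set of the graph.

**Lemma 6.** Let $s$ be positive and continuous at $\lambda$. Declare each passive node an *exit*, independently with probability $\gamma/L$. For every $\varepsilon>0$ there is a $\gamma$ such that, for every $\delta>0$, the following holds with probability at least $1-\varepsilon-o(1)$. There is a link-connected set $K$ of at least $(s(\lambda)-\delta)L$ unexcited nodes, each of which has a path within $K$ to an exit.

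**Proof:** Delete the excited nodes, and couple the graphs of different densities so that they increase with the density.

*Step 1: replacing the plain modules by thresholds.* We use Sellke's construction [14]. Condition on the node types, the exits and the links. Let $A(S)$ be the set of nodes with a path within $S$ to an exit.

Give the passive nodes independent thresholds with $P(\tau_k>m)=(1-\lambda a/L)^m$, and put $\tau_k=\infty$ for inaccessible nodes. Let $\tilde A(S)$ be the smallest set $A\subseteq S$ that contains every $k\in S$ which is an exit, has $\tau_k\le|A|$, or has a tight module into $A$.

For fixed sets $S_1\subseteq\dots\subseteq S_h$, the tuples $(A(S_t))_t$ and $(\tilde A(S_t))_t$ have the same law. To see this, build a list of nodes. At stage $t$, append one at a time, by a fixed rule, the nodes of $S_t$ that are exits or have a module into the list. Reveal the plain modules into a node only when it is appended. The indicators that a passive $k$ has a plain module to the $m$th listed node are then independent. We supply dummy indicators for self-loops and beyond the end of the list. Let $\tau_k$ be the position of the first success. After stage $t$, the list equals both $A(S_t)$ and $\tilde A(S_t)$.

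Let $B(S)$ be the union of the link components of $S$ that have at least $\delta_0L$ nodes. Step 4 specifies $\delta_0$, and withholds a small batch of correlation edges from $B$. Apply $B$ and $A$ alternately, starting from all nodes, and call the final set $K$. The occurrence of any given trajectory is an event about the values of $A$ on a fixed nested family. So the law of $K$ does not change if $A$ is replaced by $\tilde A$. Both $B$ and $\tilde A$ are monotone, so it suffices to find a large $S$ with $B(S)=\tilde A(S)=S$.

*Step 2: a large link component.* Take $\mu<\lambda$ with $s(\mu)>0$. Put $x=\mu s(\mu)/\lambda$, and choose $0<\delta_1<(s(\mu)-x)/4$. Mark the nodes with $\tau_k\le xL$.

A passive node is marked with limiting probability $1-e^{-\mu as(\mu)}$. In the tree of density $\mu$, this is its probability of having a plain out-child with $\mathsf{Both}$. Along the link component of the root, these events are independent of each other and of the links. The marked link graph of density $\mu$ therefore converges locally to that component. By Lemma 4 and the rule for $\mathsf{Link}$, a root with $\mathsf{Both}$ starts an infinite chain of links in which every node has a tight path to a marked node.

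Call a node *good* if, at density $\mu$, it reaches a marked node along at most $\ell$ tight modules. For any $m$, and $\ell$ large enough, with high probability at least $(s(\mu)-\delta_1)L$ nodes lie in link components of good nodes of size at least $m$.

Now add the correlation edges up to density $(\mu+\lambda)/2$, as in the sprinkling argument of [15]. There are at most $2^{L/m}$ ways to split these components into two groups of at least $\delta_1L$ nodes each. A given split receives no crossing edge with probability at most $\exp(-(\lambda-\mu)b\delta_1^2L/2)$. For large $m$, with high probability the good nodes thus have a link component $S_\mu$ of size at least $(s(\mu)-2\delta_1)L$. It contains the tight paths that make its nodes good.

*Step 3: reaching all of $S_\mu$.* For large $m_0$, with high probability at most $\delta_1L$ nodes have more than $m_0$ nodes within $2\ell$ links. Assign each remaining node of $S_\mu$ to a marked node that it reaches in at most $\ell$ tight steps. The number $n_k$ of nodes assigned to $k$ is at most $m_0$, and $\sum_kn_k\ge(x+\delta_1)L$.

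Given the links and the marks, the thresholds of the marked nodes are independent. By concavity, $P(\tau_k\le m)\ge m/(xL)$ for integers $m\le xL$. So $Z_m=\sum_kn_k1\{\tau_k\le m\}$ has mean at least $(1+\delta_1/x)m$. Chernoff's bound gives

$$P(Z_m\le m)\le e^{-c_0m},\qquad m\le xL, \tag{7}$$

where $c_0>0$ is determined by $\mu$ and $\delta_1$.

Let $S\supseteq S_\mu$ and $m=|\tilde A(S)|$. If $m\le xL$, then $Z_m\le m$, because $\tilde A(S)$ contains every node counted in $Z_m$. If $m>xL$, then $\tilde A(S)$ contains all marked nodes of $S_\mu$, and hence all of $S_\mu$. So, outside an event of probability $\sum_{m\ge m_1}e^{-c_0m}+o(1)$,

$$|\tilde A(S)|\ge m_1\quad\Longrightarrow\quad\tilde A(S)\supseteq S_\mu\qquad\text{for all }S\supseteq S_\mu . \tag{8}$$

*Step 4: conclusion.* Fix $\mu_0<\lambda$ with $s(\mu_0)>0$, and let $\delta_0$ be the corresponding $x$. Choose $m_1$ so that (8) fails for $\mu_0$ with probability at most $\varepsilon/2+o(1)$. The set $S_{\mu_0}$ has at least $\delta_0L/m_0$ passive nodes. Choose $\gamma$ so that it contains at least $m_1$ exits with probability at least $1-\varepsilon/2-o(1)$. These choices do not involve $\delta$.

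Next choose $\mu\in(\mu_0,\lambda)$ and its $\delta_1$ so that $s(\mu)-2\delta_1\ge s(\lambda)-\delta$. Let $B$ use the correlation edges up to density $(\mu+\lambda)/2$. The set $S=S_{\mu_0}\cup S_\mu$ satisfies $B(S)=S$. By (8) for $\mu_0$, the set $\tilde A(S)$ contains $S_{\mu_0}$ and so has linear size. By (8) for $\mu$, now with $m_1=\lceil\delta_0L\rceil$, it also contains $S_\mu$. Hence $\tilde A(S)=S$.

By Step 1, $K$ has the required size with probability at least $1-\varepsilon-o(1)$. It has at most $1/\delta_0$ link components, each of linear size. The withheld correlation edges join them with high probability. $\square$

### D. All sensors

An *$r$-witness* is a finite part of the tree with two ingredients. The first is a subtree $J\ni j$ of at least $r$ nodes, with all edges modules directed towards $j$, such that each component of $J$ under tight modules contains an anchor. The second is one of the following:

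- $i$ is passive and $i\in J$;
- $i$ has an unexcited out-child with $\mathsf{Both}$;
- $j$ is passive and starts a tight path, possibly empty, followed by a plain module to a node with $\mathsf{Both}$.

The nodes with $\mathsf{Both}$ used here, including those that make the anchors, are the *leaves* of the witness.

If $s>0$, then on $F$ there is almost surely an $r$-witness for every $r$. To obtain it, take a long initial segment of the infinite path given by $\mathsf{In}$. By Lemma 4, attach a tight path from an anchor to $j$ and to each plain in-child on the segment. The same lemma supplies the second ingredient.

Also, if $s>0$, an $r$-witness has positive probability. It suffices that $j$ and $r$ passive plain in-children, among them $i$, are all anchors.

Let $\lambda_1<\lambda$ be a point at which $s$ is positive and continuous. We claim that for every $\varepsilon>0$ there is an $r$ with

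$$\liminf_{L\to\infty}P_\lambda(\mathrm{Fail}_\infty)\ge(1-\varepsilon)\,P_{\lambda_1}(\text{an $r$-witness exists}). \tag{9}$$

Take $\gamma$ from Lemma 6 at $\lambda_1$, and $r$ with $r(\lambda-\lambda_1)a>\gamma$. The graph of density $\lambda$ contains a graph $\mathcal G_1$ of density $\lambda_1$, together with independent extra modules of probability $(\lambda-\lambda_1)a/L$.

Let $K_d$ be the set of unexcited nodes whose ball of radius $d$ in $\mathcal G_1$ is a tree with $\mathsf{Both}_d$ at the root. Then $|K_d|/L\to s_d(\lambda_1)$ in probability. Fix a depth $n$, and look in $\mathcal G_1$ for an $r$-witness of depth at most $n$ whose leaves lie in $K_d$. By local convergence, with high probability the fraction of accessible pairs $(i,j)$ that have one is at least $q_n-o(1)$. Here $q_n$ is the probability of an $r$-witness of depth at most $n$ in the tree.

If there is a witness, choose $r$ nodes of $J$. Call a passive node an exit if it has an extra module to one of them, using dummy indicators for self-loops. If there is no witness, draw exits independently with the same law. The law of the exits then does not depend on $(i,j)$. So $(i,j)$ is still uniform given $\mathcal G_1$ and the exits.

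By Lemma 6, with probability at least $1-\varepsilon-o(1)$ there is a set $K$ as in that lemma. We choose it as a function of $\mathcal G_1$ and the exits only. All but $o(L)$ nodes of $K$ have a ball of radius $d$ that is a tree, contains no exit and does not contain all of $K$. By Lemma 5 these nodes lie in $K_d$. Hence

$$|K_d\setminus K|\le\big(s_d(\lambda_1)-s(\lambda_1)+\delta+o(1)\big)L .$$

The sizes of the balls of radius $n$ are uniformly integrable. The probability that $i$ or $j$ is within distance $n$ of this small set therefore tends to zero as $L\to\infty$, followed by $d\to\infty$ and $\delta\to0$. In this limit, a witness with all leaves in $K$ exists with probability at least $(1-\varepsilon)q_n$.

For such a witness, consider the union of $K$, $J$ and, if present, the tight path from $j$. It has no excited node other than possibly $j$. It is connected by links, through the anchors. Each of its nodes has a path to $j$ within it, through the exits and $J$. So it is contained in the hull, and the second ingredient of the witness violates Property 1. Letting $n\to\infty$ proves (9).

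For $\lambda>\lambda_c$, the right side of (9) is positive for suitable $\lambda_1$ and $\varepsilon$. Thus (6) gives $\pi(\lambda)>0$. Inequality (9) also gives $\liminf P_\lambda(\mathrm{Fail}_\infty)\ge\pi(\lambda_1)$, which by Lemma 4 is trivially true when $s(\lambda_1)=0$. Now let $\lambda_1\uparrow\lambda$ through continuity points of $s$. If $\pi$ is continuous at $\lambda$, we obtain with (6)

$$\pi(\lambda)\le\liminf_{L}P(\mathrm{Fail}_\infty)\le\limsup_{L}P(\mathrm{Fail}_d)\le P(F_d)\downarrow\pi(\lambda).$$

This proves part 1. It also shows that $\limsup_LP(\mathrm{Fail}_d\setminus\mathrm{Fail}_\infty)<\varepsilon/2$ for large $d$. For this $d$, the mean of $|\mathcal W_d|$ is bounded in $L$, so $P(|\mathcal W_d|>n)<\varepsilon/2$ for large $n$. Theorem 1 now gives part 2. $\square$
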